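# The round complexity of constraint generation for semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to factors polylogarithmic in the dimension, how many rounds constraint generation needs when every round adds all constraints violated at one point of the current relaxation. Consider a semi-infinite linear program over a cube in $\mathbb R^m$, with normalized constraints and a ball of radius $\delta$ in its feasible region. We give a randomized algorithm that with high probability finds an $\varepsilon$-feasible and $\varepsilon$-optimal point in $O(\sqrt m\,\ln^{3/2}m\,\ln(m/\varepsilon\delta))$ rounds, whatever the index set. The classical bound is $m$ rounds. For $\delta=\varepsilon\le m^{-10}$ we prove that $\Omega(\min\{m,\sqrt m\ln(1/\varepsilon)\}/\ln^2m)$ rounds are necessary, even with polynomially many points of the relaxation per round.

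For second-order cone optimization, a weighted random sample of the violated cones suffices, at the price of further logarithmic factors. All bounds count oracle rounds and not arithmetic operations.

**Keywords:** Semi-infinite programming, constraint generation, multiple cuts, oracle complexity, Steiner point.

## 1 Introduction

This paper asks how much a constraint generation method can gain by adding many violated constraints at once, each in its original position. We study the semi-infinite linear program (SILP)

$$\max\{b^Ty:\ y\in X,\ \ s_\omega(y):=c_\omega-a_\omega^Ty\ge0,\ \omega\in\Omega\},\qquad X=[-1,1]^m. \tag{1}$$

An *$\varepsilon$-solution* is a point of $X$ that violates no constraint by more than $\varepsilon$ and whose value is at least the optimal value minus $\varepsilon$.

A constraint generation method keeps a relaxation $\mathcal R$, initially $X$. In one *round* it submits a point of $\mathcal R$ to an oracle and adds the returned constraints to $\mathcal R$. The *complete oracle* returns every constraint that the point violates. Computation on $\mathcal R$ between rounds is not charged.

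Oskoorouchi, Ghaffari and Terlaky [20], building on Luo, Roos and Terlaky [16], proposed an interior point method of this kind that adds $p$ deep constraints per round. It performed well on second-order cone optimization (SOCO) problems with many large cones. Their estimate of the number of generated constraints, $O(m^2p^2\delta^{-2}e^{3\sqrt m/\varepsilon})$, gains nothing from depth and worsens with $p$. The multiple-cut analyses of Ye [23] and of Goffin and Vial [8] do not improve with $p$ either.

Two bounds linear in $m$ are available. With one constraint per round, about $m\ln(1/\varepsilon)$ rounds suffice [22], and deterministic methods cannot do better [19]. With the complete oracle, $m$ rounds suffice by the argument of Clarkson [6]: each optimal solution of the relaxation that is not yet final violates a new member of an optimal basis. See [1, 3] for later developments. We know of no better bound for (1) at high accuracy.

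Interior point methods do achieve a square root. Lee and Sidford [11] need $\sqrt m\ln(1/\varepsilon)$ iterations up to logarithmic factors. Liu et al. [13] obtain a similar number of streaming passes, and Song and Zhang [21] extend the barrier to semidefinite constraints. These methods use all constraints, violated or not, in every iteration, and their bounds involve the size of the constraint system.

We show that the violated constraints alone give the square root, and that they give no more. Suppose that the data are normalized and the feasible region contains a ball of radius $\delta$. Put $L=\ln(m/\varepsilon\delta)$.

- With the complete oracle, $O(\min\{m,\ \sqrt m\,L\ln^{3/2}m\})$ rounds give an $\varepsilon$-solution with probability at least $1-1/m$ (Corollary 11). The bound does not depend on $\Omega$.
- For SOCO with $k$ cones of any sizes, $\tilde O(\sqrt m\,L)$ rounds suffice when each round adds a weighted random sample of $\tilde O(m^{3/2}L)$ violated cones (Theorem 12). Here $\tilde O$ hides powers of $\ln(kmL)$.
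- For $\delta=\varepsilon\le m^{-10}$ and large $m$, every randomized method needs $\Omega(\min\{m,\sqrt m\ln(1/\varepsilon)\}/\ln^2m)$ rounds of the complete oracle (Theorem 14). This remains true with polynomially many points per round, provided that they lie in the current relaxation.

The idea of the upper bound is as follows. A constraint is violated by at most one query, and the violation is at most the length of the preceding step. If $T$ queries trace a path of length $\ell$, a typical step has length $\ell/T$, so the average violation is about $\ell/T^2$. We construct a center that travels only $\tilde O(m)$, in a suitable norm, per halving of the optimality gap. Hence $T\approx\sqrt m$ rounds are enough. The main difficulty is to renew the norm after each halving without ever seeing the constraints that are nearly violated.

Our center combines two known ideas. The short path of the Steiner point of nested convex sets is due to Bubeck et al. [5], and was recently used for first-order methods in [14, 17]. Choosing a norm by maximizing a determinant over Gaussian moments goes back to Lewis [12] and to Figiel and Tomczak-Jaegermann [7]. The lower bound reveals random data in stages, as is customary in parallel optimization [4, 18]. A new construction is needed because the complete oracle cannot conceal one violated constraint behind another.

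Section 2 collects three technical lemmas, and Section 3 states the algorithm. Section 4 studies its center and Section 5 proves the complexity bound. Section 6 treats SOCO, and Section 7 gives the lower bound.

## 2 Preliminaries

Throughout, $m\ge2$, $|\cdot|$ is the Euclidean norm, $x^\pm=\max\{\pm x,0\}$, and $g,h$ are standard Gaussian vectors in $\mathbb R^m$. A *contraction* is a matrix of spectral norm at most one. The *oscillation* of a function on a set is its maximum minus its minimum. We fix

$$\theta=2\sqrt{\ln(1000m)}.$$

The Gaussian width of a compact set $Q$ is $w(Q)=\mathbb E\max_{y\in Q}g^Ty$. It is monotone in $Q$ and invariant under orthogonal maps, and $w(AQ)$ is convex in the matrix $A$. Since a contraction is an average of orthogonal matrices, $w(AQ)\le w(Q)$ for contractions $A$. The mean oscillation of $h^Ty$ on $Q$ is $2w(Q)$, and comparison with a segment gives $\operatorname{diam}Q\le3w(Q)$.

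**Lemma 1** *Let $\zeta$ be standard normal and let $Z\ge0$ be a square integrable variable on the same probability space. Then*
$$\mathbb E[\zeta Z]\le2\theta\,\mathbb EZ+\frac{\sqrt{\operatorname{Var}Z}}{1000m}.$$

**Proof.** We have $\zeta Z\le\theta Z+(\zeta-\theta)^+Z$. Apply the Cauchy–Schwarz inequality, using $\|(\zeta-\theta)^+\|_2\le e^{-\theta^2/4}=1/(1000m)$ and $\|Z\|_2\le\mathbb EZ+\sqrt{\operatorname{Var}Z}$. ■

For a convex body $P\subseteq X$ define

$$\mathcal M(P)=\{(\mathbb EY(g),\ \mathbb E[Y(g)g^T]):\ Y:\mathbb R^m\to P\text{ measurable}\},$$

and let $\psi(P)$ be the maximum of $\ln|\det B|$ over $(v,B)\in\mathcal M(P)$.

**Lemma 2** *The set $\mathcal M(P)$ is convex and compact, increases with $P$, and contains $(y,0)$ for all $y\in P$. Moreover:*

1. *If $(v,B)\in\mathcal M(P)$ and $O$ is orthogonal, then $(v,BO)\in\mathcal M(P)$.*
2. *For every matrix $A$, the maximum of $\operatorname{tr}(AB)$ over $\mathcal M(P)$ is $w(AP)$.*
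3. *A point $v$ has an invertible $B$ with $(v,B)\in\mathcal M(P)$ if and only if $v\in\operatorname{int}P$.*
4. *If $P$ contains a ball of radius $\varrho$, then $m\ln(\varrho/2\sqrt m)\le\psi(P)\le m\ln\sqrt m$.*

**Proof.** The admissible maps $Y$ form a closed, bounded and convex set in $L_2$, which is therefore weakly compact. This gives the first sentence. For part 1 use $Y(Og)$. Part 2 follows from $\operatorname{tr}(AB)=\mathbb E\,g^TAY(g)$.

If $v$ is a boundary point with normal $a$, then $a^TY$ is almost surely constant, so $a^TB=0$. If $v$ is the center of a ball of radius $\varrho$ in $P$, then $Y=v+\varrho\operatorname{sign}(g)/\sqrt m$ gives $B=\varrho\sqrt{2/(\pi m)}\,I$. Finally, $|B^Ta|\le\|a^TY\|_2\le\sqrt m\,|a|$. These facts prove parts 3 and 4. ■

The next lemma lets us average norms.

**Lemma 3** *Let $B_1,\dots,B_n$ be invertible and let $\alpha_i>0$ sum to one. There are orthogonal matrices $O_i$ such that $\bar B=\sum_i\alpha_iB_iO_i$ is invertible and, for every vector $a$ and compact set $Q$,*
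$$|\bar B^Ta|\le\sum_i\alpha_i|B_i^Ta|,\qquad w(\bar B^{-1}Q)\le\sum_i\alpha_iw(B_i^{-1}Q).$$

**Proof.** Choose contractions $O_i$ that maximize $|\det\bar B|$. The maximum is positive. By first-order optimality, $O_i$ maximizes $\operatorname{tr}(\bar B^{-1}B_iO)$ over contractions $O$. The polar decomposition of the invertible matrix $\bar B^{-1}B_i$ then shows that $O_i$ is orthogonal and that $S_i=\bar B^{-1}B_iO_i$ is symmetric positive definite.

The first inequality is the triangle inequality. For the second, note that $\sum\alpha_iS_i=I$ and $S_i^{-1}\succeq2I-S_i$. Thus $A=\sum\alpha_iS_i^{-1}\succeq I$, so $A^{-1}$ is a contraction, and
$$w(\bar B^{-1}Q)\le w(A\bar B^{-1}Q)\le\sum_i\alpha_iw(S_i^{-1}\bar B^{-1}Q)=\sum_i\alpha_iw(O_i^TB_i^{-1}Q).\qquad■$$

## 3 Constraint generation algorithm

Let $\mathcal F$ be the feasible region of (1), and let $0<\varepsilon,\delta\le1/2$ be given.

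**Assumption 1** *The set of pairs $(a_\omega,c_\omega)$ is compact, $|a_\omega|=1$ for all $\omega$, and $|b|\le1$.*

**Assumption 2** *$\mathcal F$ contains a ball of radius $\delta$. Its center is not known.*

The algorithm works with any oracle that returns constraints of (1). We say that a run has *multiplicity at most $r$* if no constraint is violated by more than $r$ of its queries. With the complete oracle $r=1$, because a violated constraint enters $\mathcal R$ and all later queries satisfy it.

We minimize the regularized objective
$$f(y)=-b^Ty+\frac\varepsilon m|y|^2,$$
whose oscillation on $X$ is at most $3\sqrt m$. Let $y^*$ be its minimizer on $\mathcal F$, and let $f^*=f(y^*)$.

**Lemma 4** *There are at most $m$ constraints $s_j(y)=c_j-a_j^Ty$ of (1) and multipliers $\lambda_j\ge0$ such that $\sum_j\lambda_j\le3\sqrt m/\delta$ and*
$$\sum_j\lambda_js_j(y)\le f(y)-f^*\qquad\text{for all }y\in X. \tag{2}$$
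*If $\hat y$ minimizes $f$ on a relaxation and $f^*-f(\hat y)\le\varepsilon^3/m$, then $|\hat y-y^*|\le\varepsilon$ and $\hat y$ is an $\varepsilon$-solution.*

**Proof.** Assumption 2 implies Slater's condition. By the optimality conditions for semi-infinite programs [15], $-\nabla f(y^*)$ is a nonnegative combination of normals of active constraints and active facets of $X$. By Carathéodory's theorem, $m$ terms suffice. Thus $y^*$ minimizes $f-\sum\lambda_js_j$ on $X$, which is (2). At the center of the $\delta$-ball every $s_j$ is at least $\delta$, and this bounds $\sum\lambda_j$.

Strong convexity gives $(\varepsilon/m)|\hat y-y^*|^2\le f^*-f(\hat y)$, so $|\hat y-y^*|\le\varepsilon$. Also $b^T\hat y\ge-f(\hat y)\ge-f^*$, and $-f^*$ is at least the optimal value of (1) minus $\varepsilon$. ■

The constraints $s_j$ are used only in the analysis.

We next define the center. Let $P\subseteq X$ be a convex body, $C$ an invertible matrix and $\mu>0$. Call $(P,C,\mu)$ *admissible* if $w(C^{-1}P)\le100m$ and the oscillation of $f$ on $P$ is at most $32m\mu$. For such a triple put

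$$\Lambda_P(h)=\max_{(v,B)\in\mathcal M(P)}\Big\{\ln|\det B|-\frac{f(v)}\mu+\frac{h^TC^{-1}v}{100}\Big\}. \tag{3}$$

The determinant acts as a barrier, and the last term is a random perturbation of the objective. The function $\Lambda_P$ is convex and Lipschitz. Wherever it is differentiable, every maximizer $(v^h,B^h)$ satisfies $\nabla\Lambda_P(h)=C^{-1}v^h/100$. The *$\mu$-center* of $P$ and its *potential* are
$$v(P)=\mathbb E\,v^h,\qquad\Phi(P)=\mathbb E\,\Lambda_P(h).$$

Given a bound $r\ge1$ on the multiplicity, the parameters of the algorithm are

$$J=\lceil6r+24\ln(4m^2)\rceil,\qquad J'=\lceil7200\,\theta\sqrt m\,J\rceil,\qquad\rho=\sqrt m+2J,\qquad T=\lceil72\,\theta J\rho\rceil+8J'.$$

**Algorithm 1** *Set $\mathcal R=X$, $C_0=I$, $\gamma_0=3\sqrt m/\delta$ and $k=0$.*

**While** $\gamma_k>\varepsilon^3/m$ **do** (phase $k$)

**Step 1.** Set $\ell_k=\min_{\mathcal R}f$ and $\mu_k=\gamma_k/(16m)$.

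**Step 2.** For $t=1,2,\dots$, until $T$ calm rounds have occurred in this phase:

(a) Let $P_t=\{y\in\mathcal R:f(y)\le\ell_k+2\gamma_k\}$, and let $v_t$ be the center of $(P_t,C_k,\mu_k)$. Choose $(v_t,B_t)\in\mathcal M(P_t)$ with $B_t$ invertible and $w(B_t^{-1}P_t)\le50m$. Let $Y_t$ be a map that realizes this pair.

(b) With probability $1/3$ each, submit $v_t$, one sample of $Y_t(g)$, or the mean of $\lceil\sqrt m\rceil$ independent samples. Add the returned constraints to $\mathcal R$.

(c) Call round $t$ *calm* if $t>J$ and $\sum_{i=t-J+1}^t|C_k^{-1}(v_i-v_{i-1})|\le\rho$.

**Step 3.** For each calm round let $\hat B_t$ be the positive definite matrix with
$$(\hat B_t\hat B_t^T)^{-1}=(B_tB_t^T)^{-1}+\tfrac14(C_kC_k^T)^{-1}.$$
Let $C_{k+1}$ be the average of these $T$ matrices given by Lemma 3, with equal weights.

**Step 4.** Set $\gamma_{k+1}=\gamma_k/2$ and $k=k+1$.

**End.** *Return the minimizer of $f$ on $\mathcal R$.*

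Every query lies in $P_t\subseteq\mathcal R$. The algorithm gives up if it meets an inadmissible triple or exhausts the budget of rounds in Theorem 10.

## 4 Properties of the μ-center

We first show that the center is nearly optimal for the relaxation and that Step 2(a) can be carried out.

**Lemma 5** *Let $(P,C,\mu)$ be admissible and $v=v(P)$. Then $f(v)\le\min_Pf+3m\mu$, and there is an invertible $B$ with $(v,B)\in\mathcal M(P)$ and $w(B^{-1}P)\le50m$.*

**Proof.** Let $\Delta(h)$ be the oscillation of $h^TC^{-1}y/100$ on $P$, so that $\mathbb E\Delta\le2m$. Move from a maximizer of (3) toward any $(v',B')\in\mathcal M(P)$. Optimality and the convexity of $f$ give
$$\operatorname{tr}\big((B^h)^{-1}B'\big)\le m+\frac{f(v')-f(v^h)}\mu+\Delta(h). \tag{4}$$
Take $B'=0$ and let $v'$ minimize $f$ on $P$. Averaging over $h$ and applying Jensen's inequality proves the first claim.

Maximizing the left side of (4) instead, we obtain from Lemma 2 that $w((B^h)^{-1}P)\le33m+\Delta(h)$. Define
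$$\chi(u)=\inf\{w(B^{-1}P):\ (u,B)\in\mathcal M(P),\ B\text{ invertible}\}.$$
By Lemmas 2 and 3, $\chi$ is finite and convex on $\operatorname{int}P$. The points $v^h$ lie in $\operatorname{int}P$, and hence so does their mean. Therefore $\chi(v)\le\mathbb E\chi(v^h)\le35m<50m$. ■

Next, the potential pays for the movement of the center. The argument adapts the estimate for the Steiner point in [5].

**Lemma 6** *Let $(P,C,\mu)$ be admissible and let $P'\subseteq P$ be a convex body. With the same $C$ and $\mu$ for both sets,*
$$|C^{-1}(v(P)-v(P'))|\le200\,\theta\,(\Phi(P)-\Phi(P'))+1,$$
$$\Phi(P)-\Phi(P')\le\psi(P)-\psi(P')+34m.$$

**Proof.** The function $Z=\Lambda_P-\Lambda_{P'}$ is nonnegative. Its gradient has norm at most $\operatorname{diam}(C^{-1}P)/100\le3m$, so $\operatorname{Var}Z\le9m^2$ by the Gaussian Poincaré inequality. Gaussian integration by parts gives
$$C^{-1}(v(P)-v(P'))=100\,\mathbb E[hZ(h)].$$
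Lemma 1 with $\zeta=u^Th$, for all unit vectors $u$, proves the first inequality.

The last two terms of (3) together have oscillation at most $32m+\Delta(h)$ on $P$. Hence $Z(h)\le\psi(P)-\psi(P')+32m+\Delta(h)$, and the second inequality follows. ■

Finally, the random query detects any constraint whose slack at the center is small compared with $|B^Ta|$.

**Lemma 7** *Let $(v,B)\in\mathcal M(P)$ be realized by $Y$, with $B$ invertible and $w(B^{-1}P)\le50m$. Let $s(y)=c-a^Ty$ satisfy $|B^Ta|>9\theta s^+(v)$. Then the query of Step 2(b) violates $s$ with probability at least $1/(21600\,\theta\sqrt m)$.*

**Proof.** If $s(v)<0$, the probability is at least $1/3$. So assume $s(v)\ge0$, and put $\beta=|B^Ta|$ and $Z=s(Y(g))$. The oscillation of $s$ on $P$ is at most $\beta\operatorname{diam}(B^{-1}P)\le150m\beta$.

Since $B^Ta=-\mathbb E[gZ]$, we have $\beta=\mathbb E[\zeta Z]$ for a standard normal $\zeta$. Apply Lemma 1 to $(\zeta,Z^+)$ and to $(-\zeta,Z^-)$. This gives $\beta\le2\theta\,\mathbb E|Z|+0.3\beta$, and so
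$$\mathbb E|Z|\ge\frac{\beta}{3\theta}>3s(v)=3\,\mathbb EZ.$$
With $e=\mathbb EZ^-$ it follows that
$$e\ge\frac\beta{9\theta},\qquad\mathbb EZ^+\le2e,\qquad Z^-\le150m\beta\le1350\,\theta m\,e.$$

Let $N=\lceil\sqrt m\rceil$. If $\Pr(Z<0)\ge1/(8N)$, the single sample proves the claim. Otherwise the event $\{Z^-\le4Ne\}$ contributes at most $e/2$ to $\mathbb EZ^-$, and therefore
$$\Pr(Z<-4Ne)\ge\frac1{2700\,\theta m}.$$

Let $Z_1,\dots,Z_N$ be independent copies of $Z$. Let $E_i$ be the event that $Z_i<-4Ne$, while the other copies are nonnegative and have sum at most $4Ne$. The condition on the other copies has probability at least $1-\frac18-\frac12$, by the union bound and Markov's inequality. The events $E_i$ are disjoint, and on each of them $\sum_lZ_l<0$. Hence the mean of $N$ samples violates $s$ with probability at least
$$\frac38\cdot\frac N{2700\,\theta m}\ge\frac1{7200\,\theta\sqrt m}.$$
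This query is chosen with probability $1/3$. ■

## 5 Complexity analysis and convergence

Call a run *regular* if, for each constraint $s_j$ of Lemma 4, over all phases together,

- at most $J$ rounds have $s_j(v_t)<0$, and
- at most $J'$ rounds have $|B_t^Ta_j|>9\theta s_j^+(v_t)$.

**Lemma 8** *The probability that a run has multiplicity at most $r$ and is not regular is at most $1/(2m)$.*

**Proof.** Fix $j$. In a round of the first kind, the query violates $s_j$ with conditional probability at least $1/3$. In a round of the second kind, Lemma 7 applies. So if either count is exceeded, the violations in the first $J$, respectively $J'$, such rounds can be coupled to dominate a binomial variable of mean at least $J/3\ge2r$. By Chernoff's bound, this variable is at most $r$ with probability at most $e^{-J/24}\le1/(4m^2)$. There are at most $2m$ counts. ■

For a matrix $B$ and a point $y$ write
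$$\|B\|_\lambda=\sum_j\lambda_j|B^Ta_j|,\qquad\nu(y)=\sum_j\lambda_js_j^-(y).$$
Inequality (2) then reads
$$0\le\sum_j\lambda_js_j^+(y)\le f(y)-f^*+\nu(y). \tag{5}$$

**Lemma 9** *In a regular run, at the start of each phase $k$ and at termination,*
$$f^*-\min_{\mathcal R}f\le\gamma_k,\qquad\|C_k\|_\lambda\le18\,\theta\gamma_k. \tag{6}$$
*All triples in Step 2 are admissible. The sets $P_t$ decrease throughout the run, and in phase $k$ they contain a ball of radius $2^{-k}\delta$.*

**Proof.** We prove by induction that (6) holds and that the first set of phase $k$ satisfies $w(C_k^{-1}P_1)\le100m$. For $k=0$ this follows from Lemma 4 and $w(X)\le m$.

Assume the claim for $k$, and write $\gamma=\gamma_k$ and $C=C_k$. By (6), every $P_t$ contains $\{y\in\mathcal F:f(y)\le f^*+\gamma\}$. This set contains the image of the $\delta$-ball under the homothety with center $y^*$ and ratio $2^{-k}$. The oscillation of $f$ on $P_t$ is at most $2\gamma=32m\mu_k$, so all triples of the phase are admissible.

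Suppose that the phase is completed, and let $\operatorname{avg}$ denote the average over its $T$ calm rounds. Write $\ell_{k+1}$ for the minimum of $f$ on $\mathcal R$ at the end of the phase. Lemma 5 gives
$$f(v_t)\le\ell_{k+1}+\gamma/4\le f^*+\gamma/4. \tag{7}$$

*The gap.* Let $t$ be calm and suppose $s_j(v_t)<0$. By regularity, one of $v_{t-J},\dots,v_{t-1}$ satisfies $s_j\ge0$. Hence $s_j^-(v_t)\le\rho|C^Ta_j|$. For each $j$ this situation occurs at most $J$ times, so
$$\operatorname{avg}\nu(v_t)\le\frac{J\rho}T\|C\|_\lambda\le\frac\gamma4.$$
Averaging (5) and using (7), we get
$$f^*-\ell_{k+1}\le\frac\gamma2,\qquad\operatorname{avg}\sum_j\lambda_js_j^+(v_t)\le\frac\gamma2.$$

*The new norm.* By the definition of $\hat B_t$,
$$|\hat B_t^Ta|\le\min\{|B_t^Ta|,\ 2|C^Ta|\}\qquad\text{for all }a.$$
For each $j$ we use the second bound in the at most $J'$ exceptional rounds, and $|B_t^Ta_j|\le9\theta s_j^+(v_t)$ in all others. Lemma 3 gives
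$$\|C_{k+1}\|_\lambda\le\operatorname{avg}\|\hat B_t\|_\lambda\le9\theta\cdot\frac\gamma2+\frac{2J'}T\|C\|_\lambda\le9\theta\gamma=18\,\theta\gamma_{k+1}.$$

*The width.* We have $\ell_{k+1}+2\gamma_{k+1}\le f^*+\gamma\le\ell_k+2\gamma$. Thus the first set $Q$ of the next phase lies in every $P_t$ of this phase. The vector $\hat B_t^{-T}g$ has the law of $B_t^{-T}g+\frac12C^{-T}h$ with $g,h$ independent. Therefore
$$w(\hat B_t^{-1}Q)\le w(B_t^{-1}P_t)+\tfrac12w(C^{-1}P_t)\le100m,$$
and Lemma 3 gives $w(C_{k+1}^{-1}Q)\le100m$. ■

We can now prove the upper bound.

**Theorem 10** *Let Assumptions 1 and 2 hold, and give Algorithm 1 a budget of*
$$\bar n=\big\lceil\kappa\,J(\sqrt m+J)\sqrt{\ln m}\;L\big\rceil$$
*rounds, where $\kappa$ is a sufficiently large absolute constant. With probability at least $1-1/(2m)$, either the run has multiplicity greater than $r$, or it returns an $\varepsilon$-solution within distance $\varepsilon$ of $\mathcal F$.*

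**Proof.** By Lemma 8 it suffices to consider a regular run. Let $n$ be the number of rounds it performs. There are at most $K=O(L)$ phases. Let $\Sigma$ be the sum of the step lengths $|C_k^{-1}(v_t-v_{t-1})|$ within all phases.

The first inequality of Lemma 6 telescopes inside each phase. The second bounds the total decrease of $\Phi$ in a phase. The terms $\psi$ then telescope across phases, because the sets are nested. By Lemma 9 and part 4 of Lemma 2,
$$\Sigma\le n+200\,\theta\Big(34mK+m\ln\frac{2^{K+1}m}\delta\Big)=n+O(\theta mL).$$

Each step belongs to at most $J$ of the sums in Step 2(c). Hence at most $KJ+J\Sigma/\rho$ rounds are not calm, and
$$n\le K(T+J)+\frac J\rho\big(n+O(\theta mL)\big).$$
Since $J/\rho\le1/2$ and $\rho\ge\sqrt m$, we obtain $n=O(\theta J(\sqrt m+J)L)$. For large $\kappa$ this is less than $\bar n$. So the algorithm completes all phases, and (6) and Lemma 4 finish the proof. ■

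**Corollary 11** *Under Assumptions 1 and 2, with the complete oracle, an $\varepsilon$-solution of (1) can be found with probability at least $1-1/m$ in*
$$O\Big(\min\Big\{m,\ \sqrt m\,\ln^{3/2}m\;\ln\frac m{\varepsilon\delta}\Big\}\Big)$$
*rounds, each with one query point.*

**Proof.** The second term is Theorem 10 with $r=1$. For the first term we use Clarkson's argument. Always submit the minimizer $\hat y$ of $f$ on $\mathcal R$. If $\hat y$ satisfies every $s_j$, then $f(\hat y)\ge f^*$ by (2), and so $\hat y=y^*$. Otherwise the round adds a new $s_j$. After $m$ rounds the minimizer is $y^*$. ■

## 6 Application to second-order cone optimization

The complete oracle may return a very large set. A random sample is enough for problems of the form

$$\max\{b^Ty:\ y\in X,\ \ c^{(i)}-A_i^Ty\in\mathcal L^{n_i},\ i=1,\dots,k\}, \tag{8}$$

where $\mathcal L^{n_i}$ is a Lorentz cone. The case $n_i=1$ is linear programming.

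To write (8) in the form (1), let $K_i$ be the set of points of $X$ that satisfy the $i$th conic constraint. Represent $K_i$ by all its valid inequalities with $|a|=1$ and $c\le\sqrt m$. These form a compact set, and a point of $X$ violates one of them exactly when it lies outside $K_i$.

We use the reweighting of Clarkson [6]. Before round $t$, cone $i$ has weight $u_t(i)=2^l$, where $l$ is the number of earlier queries outside $K_i$. The *sampling oracle* draws $p$ cones independently from the set $V_t$ of cones violated by the current query, with probabilities proportional to $u_t$. It returns nothing if $V_t$ is empty. The drawn cones are added to the relaxation whole.

**Theorem 12** *Suppose that $|b|\le1$ and that (8) satisfies Assumption 2. Run Algorithm 1 with the sampling oracle, with a suitable $r=O(\ln(kmL))$ and $p=O(m\bar n\ln\bar n)$. With probability at least $1-1/m$ it returns a point within distance $\varepsilon$ of the feasible region, with value at least the optimum minus $\varepsilon$. It uses $\bar n=\tilde O(\sqrt m\,L)$ rounds and adds $\tilde O(m^{3/2}L)$ cones per round, independently of the sizes $n_i$.*

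**Proof.** Membership in $K_i$ is decided on $X$ by the signs of two polynomials in $y$ of degree at most two. Hence the sets $\{i:y\notin K_i\}$, $y\in X$, have VC dimension $O(m)$ [9].

We use the $\epsilon$-net theorem [2]. For a family of VC dimension $d$, a sample of size $O(\epsilon^{-1}(d\ln(1/\epsilon)+\ln(1/\eta)))$ meets every member of measure greater than $\epsilon$, except with probability $\eta$. Apply it in each round with $\epsilon=1/\bar n$ and $\eta=1/(2m\bar n)$. Later queries satisfy all sampled cones. So with probability at least $1-1/(2m)$,
$$u_l(V_l\cap V_t)\le u_l(V_l)/\bar n\qquad\text{for all }l<t.$$

Let $U_t$ be the total weight before round $t$. Since $u_t=1+\sum_{l<t}u_l\mathbf 1_{V_l}$, we get $u_t(V_t)\le k+U_t/\bar n$, and therefore
$$U_{t+1}\le(1+1/\bar n)U_t+k.$$
Thus no weight ever exceeds $3k(\bar n+1)$, and the multiplicity is at most $\log_2(3k(\bar n+1))$. Because $\bar n$ is polynomial in $r$, $m$ and $L$, some $r=O(\ln(kmL))$ is at least this number. Theorem 10 completes the proof. ■

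## 7 A matching lower bound

We construct linear programs whose constraints come in levels, so that round $t$ discovers level $t$ and nothing else. In this section $m$ is large and all probability spaces are finite.

A *staircase* in dimension $n$, of height $H$, margin $\alpha\le1$ and error $\eta$, is a sequence $\mathcal C_1,\dots,\mathcal C_H$ of random, nonempty, finite sets of nonconstant affine functions on $\mathbb R^n$. The sequence is adapted to a filtration $(\mathfrak F_t)$ with $\mathfrak F_0$ trivial, and it has two properties.

**(A)** Every gradient has $\ell_1$-norm at most one. For every outcome, some point of $[-1,1]^n$ makes all the functions nonnegative.

**(B)** For each $t$ and each $\mathfrak F_{t-1}$-measurable $y\in[-1,1]^n$, the following implication holds with probability at least $1-\eta$. If all functions of the levels before $t$ are at least $-\alpha$ at $y$, then those of level $t$ are at most $-2\alpha$ and those of all later levels are at least $2\alpha$.

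The empty sequence is a staircase of height zero and margin one.

**Lemma 13** *Let $D,T$ be positive integers, $G=1000T^2D$ and $\eta=me^{-D/1200}$. Suppose that $D+G(D+1)\le n\le m$. If there is a staircase in dimension $n-D-TD(D+1)$ of height $H$, margin $\alpha$ and error $\eta$, then there is one in dimension $n$ of height $H+T+1$, margin $\alpha/m^9$ and error $\eta$.*

**Proof.** *Construction.* Among the coordinates of $y$, single out a vector $x_0\in\mathbb R^D$ and $G$ blocks $(z_i,x_i)\in\mathbb R\times\mathbb R^D$. At level $0$ draw a uniform $\phi_0\in\{\pm1\}^D$. At level $t=1,\dots,T$ draw a uniform set $S_t$ of $D$ blocks not chosen before, and uniform $\phi_i\in\{\pm1\}^D$ for $i\in S_t$. Define

$$d_0=2\Big(1-\frac{\phi_0^Tx_0}D\Big),\qquad e_t=1-\frac1D\sum_{i\in S_t}z_i,\qquad h_t=\frac1D\sum_{i\in S_t}\Big(z_i-\frac{\phi_i^Tx_i}D\Big),\qquad d_t=e_t+2h_t.$$

On the cube these functions are bounded by $4$ in absolute value, and $d_0,e_t\ge0$.

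Let $y'$ consist of the coordinates outside $x_0$ and the chosen blocks. Put $\varrho=1/(3m)$ and $M=2m$. Let the vector $o$ equal $2\varrho$ on the $z$-coordinates of $y'$ and zero elsewhere. We use two auxiliary families:

- $\mathcal U$ consists of the functions $z_i\pm x_{il}$, for all $i$ and $l$, and $2TD-\sum_iz_i$.
- $\mathcal U'$ consists of the functions $\varrho\pm(y'_l-o_l)$.

Draw the given staircase $\mathcal C'_1,\dots,\mathcal C'_H$ independently. The new levels, numbered from $0$, are as follows.

| Level | Functions |
|---|---|
| $0$ | $-d_0$, and $u-Md_0$ for $u\in\mathcal U$ |
| $t=1,\dots,T$ | $(1+\frac1T)d_{t-1}-e_t+M^2d_0$, and $\frac1{12}d_{t-1}-\frac1{48}e_t-\sum_{l=1}^th_l+M^2d_0$ |
| $T$, in addition | $u+M(2d_{T-1}-e_T)+M^2d_0$ for $u\in\mathcal U'$ |
| $T+t$, $1\le t\le H$ | $\varrho\,s((y'-o)/\varrho)+Md_T+M^2d_0$ for $s\in\mathcal C'_t$ |

The filtration reveals the random data in this order. All the functions depend on $x_0$, and their gradients have $\ell_1$-norm $O(m^2)$. We verify (B) with margin $\xi=\alpha/m^6$. Dividing all functions by $m^3$ then gives the stated normalization and margin.

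*Feasibility.* Take $x_0=\phi_0$, take $(z_i,x_i)=(1,\phi_i)$ on the chosen blocks, and take $y'=o+\varrho\bar y$, where $\bar y$ is the point in (A) for the given staircase. All $d_t,e_t,h_t$ vanish, and all functions in $\mathcal U\cup\mathcal U'$ are nonnegative. This proves (A). The existence of $\bar y$ also shows that $\varrho\,s((y'-o)/\varrho)\ge-2$ on the whole cube.

*Level $0$.* For a fixed $y$, Hoeffding's inequality gives $d_0\ge1$ except with probability $e^{-D/8}$. Since $u\le m$ for $u\in\mathcal U$, the functions of level $0$ are then at most $-1$. All later functions are at least $M^2-O(m)$.

*Consequences of the earlier levels.* Suppose that the functions of levels $0,\dots,t$ are at least $-\xi$ at $y$, where $0\le t\le T$. Level $0$ gives $d_0\le\xi$ and $|x_{il}|\le\tilde z_i:=z_i+\xi$. Hence $h_l\ge-\xi$ for all $l$. With $\xi'=(1+M^2)\xi$, the levels $l=1,\dots,t$ give
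$$d_l\le\Big(1+\frac1T\Big)d_{l-1}+2h_l+\xi',\qquad\sum_{i=1}^lh_i\le\frac{d_{l-1}}{12}+\xi'.$$
Iterate the first inequality, using $(1+1/T)^T\le3$ and $h_i+\xi\ge0$, and then substitute the second:
$$d_l\le3\Big(d_0+2\sum_{i=1}^l(h_i+\xi)+T\xi'\Big)\le\frac{d_{l-1}}2+18T\xi'.$$
By induction $d_l\le36T\xi'$. Together with $e_l\ge0$ and $h_l\ge-\xi$, this shows that
$$|d_l|,\ \ |e_l|,\ \ \Big|\sum_{i=1}^lh_i\Big|,\ \ M^2d_0\ =\ O(\alpha/m^3)\qquad(l\le t). \tag{9}$$

*Level $t\in\{1,\dots,T\}$.* Condition on the data of the earlier levels. This fixes $y$, and we may suppose that $y$ satisfies those levels up to $\xi$. Then $0\le\tilde z_i\le2$ and $\sum_i\tilde z_i\le3TD$.

The set $S=S_t\cup\dots\cup S_T$ is a uniform sample of at most $TD$ blocks from at least $999T^2D$ blocks. So $\sum_{i\in S}\tilde z_i$ has mean at most $D/200$. Chernoff's bound remains valid without replacement [10]. Combined with Hoeffding's inequality for the signs, it gives
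$$\sum_{i\in S}\tilde z_i\le\frac D{100},\qquad\frac{|\phi_i^Tx_i|}D\le\frac{\tilde z_i}2\quad(i\in S),$$
except with probability $e^{-D/1200}+2TDe^{-D/8}\le\eta$. On this event, for $t\le l\le T$,
$$d_l\ge1-\xi,\qquad0.99\le e_l\le1+\xi,\qquad-T\xi\le\sum_{i=t}^lh_i\le0.015.$$

We combine these estimates with (9) for the levels before $t$.

- At level $t$, the two main functions are at most $-0.99+o(1)$ and $-0.02+o(1)$. If $t=T$, the additional functions are at most $2-0.99M+o(1)$.
- At a level $l$ with $t<l\le T$, the two main functions are at least $1/T-3\xi$ and $\frac1{12}-\frac1{48}-0.015-o(1)$. If $t<T$, the additional functions of level $T$ are at least $M(1-3\xi)-2$.
- The functions of the levels after $T$ are at least $M(1-\xi)-2$.

These bounds imply (B) with margin $\xi$.

*Level $T+t$.* Suppose that $y$ satisfies all earlier levels up to $\xi$. By (9) and the additional functions of level $T$, the point $y'$ is within $O(\alpha/m^2)$ of $o+[-\varrho,\varrho]^{\dim y'}$ in the maximum norm. Let $\hat y$ be the projection of $(y'-o)/\varrho$ onto the cube $[-1,1]^{\dim y'}$. The function built from $s$ then has the value
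$$\varrho\,s(\hat y)+O(\alpha/m^2)=\varrho\big(s(\hat y)+O(\alpha/m)\big).$$
In particular, $s(\hat y)\ge-\alpha$ for all $s\in\mathcal C'_1\cup\dots\cup\mathcal C'_{t-1}$. Condition on the data of levels $0,\dots,T$ and apply (B) for the given staircase to $\hat y$. With probability at least $1-\eta$, the functions of level $T+t$ are at most $-\varrho\alpha$ and all later ones are at least $\varrho\alpha$. Since $\varrho\alpha\ge2\xi$, the proof is complete. ■

**Theorem 14** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, $1\le q\le\exp(m^{1/3})$ and $0<\varepsilon\le m^{-10}$. There is a distribution of problems (1), each with $O(m^2)$ constraints and satisfying Assumptions 1 and 2 with $\delta=\varepsilon$, such that the following holds. Any randomized method that submits at most $q$ points of the current relaxation per round to the complete oracle, and uses fewer than*
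$$c_0\,\frac{\min\{m,\ \sqrt m\,\ln(1/\varepsilon)\}}{\ln^2(qm)}$$
*rounds, returns an $\varepsilon$-solution with probability at most $1/10$.*

**Proof.** Put
$$D=\lceil1200\ln(10qm^2)\rceil,\qquad T=\Big\lfloor\frac{\sqrt m}{100D}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac{\ln(1/4\varepsilon)}{9\ln m},\ \frac m{6TD^2}\Big\}\Big\rfloor.$$
For large $m$ we have $T,k\ge1$ and $D+G(D+1)\le m/2$. Each application of Lemma 13 adds at most $3TD^2$ dimensions and $O(m)$ functions, and $3kTD^2\le m/2$. Starting from the empty staircase, $k$ applications therefore give a staircase in dimension $m$. Its margin is $\alpha=m^{-9k}\ge4\varepsilon$, and its error is $\eta\le1/(10qm)$. Its height $H=k(T+1)$ is at most $m$ and, for a small enough $c_0$, at least the bound in the theorem.

Take any fixed $b$ with $|b|\le1$. As constraints take $s+\alpha/2\ge0$ for all functions $s$ of the staircase, scaled to have unit normals. If $\bar y$ is the point in (A), the ball with center $(1-\alpha/4)\bar y$ and radius $\alpha/4$ is feasible. By (A), every $\varepsilon$-solution satisfies $s\ge-\alpha$ for all $s$.

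Fix the random bits of the method, and suppose that it uses exactly $H-1$ rounds. Assume that its first $t-1$ rounds returned exactly the levels $1,\dots,t-1$. Then the points of round $t$ are $\mathfrak F_{t-1}$-measurable, and they satisfy these levels because they lie in the relaxation. By (B), except with probability $q\eta$, each of them violates all of level $t$ and nothing else.

If this continues through round $H-1$, the output is $\mathfrak F_{H-1}$-measurable. By (B) once more, it is an $\varepsilon$-solution with probability at most $\eta$. The total probability of success is at most $qH\eta\le1/10$. ■

## 8 Conclusions

For $\delta=\varepsilon\le m^{-10}$, the randomized round complexity of constraint generation with the complete oracle is
$$\min\{m,\ \sqrt m\,\ln(1/\varepsilon)\}$$
up to powers of $\ln m$. Adding all violated constraints in their original positions therefore reduces the dependence on the dimension from linear to square root, for arbitrary compact index sets. Polynomially many query points in the relaxation per round can save only further logarithmic factors.

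Our upper bounds concern the center (3), computed exactly. We have not bounded the arithmetic cost of approximating it, and the results make no claim about the logarithmic barrier iterates of [20]. A natural next question is whether a center that can be updated by a few Newton steps attains the same number of rounds.

## References

[1] S. Assadi, N. Karpov, and Q. Zhang, *Distributed and streaming linear programming in low dimensions*, arXiv:1903.05617, 2019.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, Journal of the ACM, 36 (1989), pp. 929–965.

[3] Y. Brise and B. Gärtner, *Clarkson's algorithm for violator spaces*, arXiv:0906.4706, 2009.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655, 2019.

[5] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, *Chasing nested convex bodies nearly optimally*, arXiv:1811.00999, 2018.

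[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM, 42 (1995), pp. 488–499.

[7] T. Figiel and N. Tomczak-Jaegermann, *Projections onto Hilbertian subspaces of Banach spaces*, Israel Journal of Mathematics, 33 (1979), pp. 155–171.

[8] J.-L. Goffin and J.-P. Vial, *Multiple cuts in the analytic center cutting plane method*, SIAM Journal on Optimization, 11 (2000), pp. 266–288.

[9] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning, 18 (1995), pp. 131–148.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963), pp. 13–30.

[11] Y. T. Lee and A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033, 2019.

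[12] D. R. Lewis, *Ellipsoids defined by Banach ideal norms*, Mathematika, 26 (1979), pp. 18–29.

[13] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou, *Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching*, arXiv:2009.06106.

[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

[15] M. López and G. Still, *Semi-infinite programming*, European Journal of Operational Research, 180 (2007), pp. 491–518.

[16] Z.-Q. Luo, C. Roos, and T. Terlaky, *Complexity analysis of logarithmic barrier decomposition methods for semi-infinite linear programming*, Applied Numerical Mathematics, 29 (1999), pp. 379–394.

[17] D. Martínez-Rubio and C. Guzmán, *Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates*, arXiv:2609.20701, 2026.

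[18] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, Journal of Complexity, 10 (1994), pp. 451–463.

[19] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] M. R. Oskoorouchi, H. R. Ghaffari, and T. Terlaky, *An interior point constraint generation method for semi-infinite linear programming*, Report 08T-005, Industrial and Systems Engineering, Lehigh University, 2008.

[21] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

[22] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Mathematical Programming, 73 (1996), pp. 291–341.

[23] Y. Ye, *Complexity analysis of the analytic center cutting plane method that uses multiple cuts*, Mathematical Programming, 78 (1997), pp. 85–104.
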